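\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{The exact first-order error of discrete-time schemes for nondegenerate one-dimensional control problems under $G$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
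\maketitle

\textbf{Abstract}. We determine the leading error term of Jiang's discrete-time schemes for stochastic control under $G$-expectation. We assume a scalar nondegenerate state, a finite control set, smooth coefficients, a Lipschitz terminal reward with Lipschitz second derivative, and finitely many bounded symmetric increment laws. The error is then $O(\Delta)$, where $\Delta$ is the time step. If the laws are non-arithmetic and at most two control--law pairs are close to optimal at any point, the error divided by $\Delta$ converges. The limit is a Talay--Tubaro term minus a local time on the switching set, with an explicit coefficient that involves only second and fourth moments. No regularity of the switching set is assumed. For the $G$-heat equation with $0<\us<\os$, all Gauss--Hermite schemes with at least four nodes have the same leading term, and it vanishes only for convex or concave data. For the trinomial scheme, the normalized error has no limit in Jiang's first test problem.

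\medskip
\textbf{MSC-classification}. 93E20 (60F05 60G50 60G65 65M15)

\section{Introduction}

Peng's $G$-expectation \cite{Peng} describes a Brownian motion $B$ whose volatility is only known to lie in an interval $[\us,\os]$. In the associated control problem, the state follows
\[
dX_s=b(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dB_s+h(s,X_s,\alpha_s)d\langle B\rangle_s,\qquad X_t=x,
\]
the control $\alpha$ takes values in a set $A$, and the value is
\[
v(t,x)=\sup_{\alpha}\hat{\E}\Big[g(X_T)+\int_t^Tf(s,X_s,\alpha_s)ds\Big].
\]
For a scalar state, $v$ is the viscosity solution of
\begin{equation}\label{HJB}
v_t+\sup_{a\in A}\big[G(\sigma^2v_{xx}+2hv_x)+bv_x+f\big]=0,\qquad v(T,\cdot)=g,
\end{equation}
where $G(r)=\frac12(\os^2r^+-\us^2r^-)$; see \cite{HJY}.

Jiang \cite{Jiang} approximates $v$ on the mesh $t_n=n\Delta$, $\Delta=T/N$, by $\hat v_\Delta(T,\cdot)=g$ and
\begin{equation}\label{scheme}
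\hat v_\Delta(t_n,x)=\sup_{a\in A}\sup_{\xi\in\Theta}
\E\big[\hat v_\Delta(t_{n+1},x+b\Delta+\sigma\sqrt\Delta\,\xi+h\Delta\xi^2)+f\Delta\big].
\end{equation}
The coefficients are evaluated at $(t_n,x,a)$, and $\Theta$ is a family of centered random variables with extreme variances $\us^2$ and $\os^2$. Two families are singled out in \cite{Jiang}: a pair of trinomial laws and a pair of $L$-point Gauss--Hermite laws. Both schemes are proved there to converge with order $1/4$, and both show order close to $1$ in the experiments. We ask what the coefficient of $\Delta$ is and how it depends on $\Theta$. In particular, does it get smaller when more Gauss--Hermite nodes are used? For the linear heat equation it is already zero at $L=3$.

The available results for such schemes are upper bounds. For Lipschitz data they go back to Krylov \cite{K99} and were improved in \cite{JPR,PR}. Picarelli and Reisinger \cite{PR} also obtain order $1$ when the solution is sufficiently smooth. That hypothesis typically fails for \eqref{HJB}, even with smooth data, because $v_{xxx}$ jumps where the optimal volatility switches. For the $G$-heat equation, convergence of \eqref{scheme} is Peng's central limit theorem. Rates were proved in \cite{HL,K20,Song20}. Recently Song \cite{Song26} showed that $v_{xx}$ is Lipschitz in the nondegenerate one-dimensional case and deduced the bound $(1+\log N)/\sqrt N$ for bounded Lipschitz data.

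Exact coefficients are known in other settings. Talay and Tubaro \cite{TT} found them for uncontrolled diffusions with smooth coefficients. Zhong \cite{Zhong} found the first-order cost of holding actions fixed in jump control, by means of an auxiliary Bellman equation. Closest to our question is the work of Dupuis and Wang \cite{DW} on perpetual optimal stopping with a single threshold. They show that restricting to a time mesh moves the threshold by order $\sqrt\Delta$ and the value by order $\Delta$, with constants given by a Gaussian overshoot. We know of no corresponding result for switching between volatilities, or for Peng's central limit theorem.

In this paper, we answer the question for nondegenerate scalar problems with regular data, finite $A$, and a finite family $\Theta$ of bounded symmetric laws. These assumptions are stronger than those of \cite{Jiang}. Under them the error is $O(\Delta)$. Suppose also that the laws are non-arithmetic and that at most two pairs $(a,\xi)$ are close to optimal at any point. Theorem \ref{main} then identifies the limit of $(\hat v_\Delta-v)/\Delta$. In addition to the Talay--Tubaro term, each switch between increments $\eta_1$ and $\eta_2$ of the form $\sigma\xi$ costs a local time multiplied by
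\begin{equation}\label{kappa}
\kappa(\eta_1,\eta_2)=\frac1{48}\Big(\frac{\E\eta_1^4}{\E\eta_1^2}+\frac{\E\eta_2^4}{\E\eta_2^2}\Big).
\end{equation}
For the $G$-heat equation with $0<\us<\os$ and any Gauss--Hermite scheme with $L\ge4$, this gives
\begin{equation}\label{GH}
\lim_{\Delta\to0}\frac{(v-\hat v_\Delta)(0,x)}{\Delta}
=\frac18\Big(\frac{\os^2}{\us^2}-\frac{\us^2}{\os^2}\Big)
\min\Big(\E\big|G(g''(X_T))\big|-\big|\E\,G(g''(X_T))\big|\Big).
\end{equation}
The minimum is over the optimally controlled processes starting at $x$. So the order is exactly $1$ unless $g$ is convex or concave, and further nodes do not even change the constant. The trinomial laws are arithmetic, and for them we show that the limit can fail to exist.

The main step is to solve a Bellman problem for a random walk in a layer of width $\sqrt\Delta$ around the switching set. We use ladder heights, as in Kemperman's study of oscillating random walks \cite{Kem} and in Siegmund's corrected diffusion approximations \cite{Sie}. Here the switching rule is not prescribed. Positivity of the renewal function shows that a threshold rule is optimal in the layer, and optimizing the threshold removes from the answer everything except the moments in \eqref{kappa}.

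Section 2 collects the tools we need. Section 3 studies one step of the scheme and solves the layer problem. The expansion is proved in Section 4 and applied to the two schemes in Section 5. Two facts about the Bellman equation are proved in the Appendix.

\section{Preliminaries}

We use the value function only through equation \eqref{HJB}, so all expectations below are linear. The constant $C$ may change between occurrences and never depends on $\Delta$. Put $Q_T=[0,T]\times\R$ and
\[
\|\psi\|_x^2=\int_{Q_T}\frac{\psi(t,z)^2}{1+|z-x|^2}\,dt\,dz .
\]
Let $\mathbb L=\{\psi:\|\psi\|_0<\infty\}$, and let $\mathbb W$ be the space of $\phi$ with $\phi,\phi_t,\phi_x,\phi_{xx}\in\mathbb L$.

We call $(t,x)$ a \emph{Taylor point} of a function $\phi$ if
\[
\phi(t+\tau,x+r)=\phi(t,x)+\tau\phi_t+r\phi_x+\tfrac12r^2\phi_{xx}+o(|\tau|+r^2)
\]
for some numbers $\phi_t,\phi_x,\phi_{xx}$. For functions outside $\mathbb W$, derivatives mean these coefficients and contain no singular part.

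\begin{lemma}\label{sob}
Every $\phi\in\mathbb W$ is continuous, grows at most linearly, and has the following properties.
\begin{description}
\item[(i)] Let $Q=[t,t+\eps^2]\times[x-R_0\eps,x+R_0\eps]\subset Q_T$ with $\eps\le1$, and let $[\phi]_Q^2$ be the average of $\phi_t^2+\phi_x^2+\phi_{xx}^2$ over $Q$. There is an affine function $\ell$ such that, with $C=C(R_0)$,
\[
|\ell'|\le C\eps[\phi]_Q,\qquad |\phi(s,x+\eps r)-\ell(r)|\le C\eps^2[\phi]_Q\quad\text{for }(s,x+\eps r)\in Q .
\]
\item[(ii)] Almost every point is a Taylor point, with the weak derivatives as coefficients. These vanish a.e. on $\{\phi=0\}$.
\item[(iii)] Let $X$ be an It\^o process starting at $x$, with bounded drift and with diffusion coefficient bounded above and away from zero. Then $\E\int_0^T|\psi(s,X_s)|ds\le C\|\psi\|_x$ for $\psi\in\mathbb L$. It\^o's formula holds for $\phi(s,X_s)$, and its stochastic integral is a martingale.
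\end{description}
\end{lemma}

These facts are standard. In one space dimension, $W^{1,2}_2$ of a rectangle embeds compactly into the continuous functions, and $\|\phi_t\|_2+\|\phi_{xx}\|_2$ vanishes only on affine functions of $x$. This gives (i) by scaling. For (ii) see the appendix of \cite{CFKS}. Part (iii) is Krylov's estimate and the It\^o--Krylov formula \cite[Sections 2.3 and 2.10]{K80}, with the weight inserted as in the proof of Lemma \ref{comp} below.

By (ii), absolute values and finite minima of functions in $\mathbb W$ also have Taylor points almost everywhere, and their derivatives belong to $\mathbb L$.

Next let $\eta\not\equiv0$ be a bounded symmetric random variable, $c=\frac12\E\eta^2$ and $K(r)=c^{-1}\E(\eta-|r|)^+$. Then $K$ is an even probability density supported in $[-\|\eta\|_\infty,\|\eta\|_\infty]$, and Taylor's formula gives
\begin{equation}\label{K}
\E\phi(s+\eta)-\phi(s)=c\,(K*\phi'')(s),\qquad \int r^2K(r)dr=\frac{\E\eta^4}{6\,\E\eta^2}.
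\end{equation}
We say that $\eta$ is \emph{arithmetic} if it takes its values in $\lambda\mathbb Z$ for some $\lambda>0$. We write $\check J(s)=J(-s)$ and $\hat J(k)=\int e^{iks}J(s)ds$.

\begin{lemma}\label{WH}
There are a bounded probability density $J$ with compact support in $[0,\infty)$, and a function $\mathcal R$ with $0\le\mathcal R(s)\le C(1+s)1_{\{s\ge0\}}$, such that
\[
K=J*\check J,\qquad (J*\mathcal R)(s)=s^+ .
\]
If $\eta$ is non-arithmetic, then $\hat J$ has no real zero.
\end{lemma}

\begin{proof}
Let $H$ be the first strict ascending ladder height of the random walk with step $\eta$. It is positive and bounded. Put $J(s)=P(H>s)/\E H$ for $s>0$. By symmetry, the Wiener--Hopf factorization \cite[Section XVIII.3]{Fel} says that $1-\E e^{ik\eta}$ is a positive multiple of $|1-\E e^{ikH}|^2$. Since $\hat K(k)=(1-\E e^{ik\eta})/(ck^2)$ and $\hat K(0)=\hat J(0)=1$, we get $\hat K=|\hat J|^2$. This proves the first identity and the last assertion. The second identity is the integrated renewal equation, with $\mathcal R$ equal to $\E H$ times the renewal function of $H$.
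\end{proof}

\section{Discrete-time approximation}

\subsection{Formulation of the problem}

The following assumptions are in force throughout.
\begin{description}
\item[(H1)] The state is scalar, $A$ is finite and $\us>0$. For each $a\in A$, the functions $b,\sigma,h,f$ are smooth on $Q_T$ and bounded together with all their derivatives, and $\inf\sigma>0$.
\item[(H2)] $g$ is Lipschitz, and $g''$ is bounded and Lipschitz.
\item[(H3)] $\Theta$ is a finite family of bounded symmetric random variables, with smallest variance $\us^2$ and largest variance $\os^2$.
\end{description}

A \emph{regime} is a pair $j=(a,\xi)\in\J:=A\times\Theta$. With the coefficients evaluated at $(t,x,a)$, set
\[
\eta_j=\sigma\xi,\quad d_j=b+h\xi^2,\quad c_j=\tfrac12\E\eta_j^2,\quad b_j=\E d_j,\quad f_j=f,\quad \cL_j=c_j\partial_x^2+b_j\partial_x .
\]
Let $K_j$ be the kernel of $\eta_j$ in \eqref{K}, and fix $r_0$ with $|\eta_j|\le r_0$ for all $j,t,x$. Equation \eqref{HJB} reads $v_t+\max_j(\cL_jv+f_j)=0$. Equivalently,
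\begin{equation}\label{Phi}
v_{xx}=\min_j\Phi_j,\qquad \Phi_j:=-(v_t+b_jv_x+f_j)/c_j .
\end{equation}
Let $\J^*(t,x)$ be the set of regimes attaining this minimum. The next two propositions are proved in the Appendix. For the $G$-heat equation, the Lipschitz bound in the first one is in \cite{Song26}.

\begin{proposition}\label{reg}
The solution $v$ is classical. The functions $v_t,v_x,v_{xx},\Phi_j$ are bounded, uniformly continuous, and Lipschitz in $x$. The functions $v_t$ and $\Phi_j$ belong to $\mathbb W$, and the corresponding norms $\|\cdot\|_x$ are bounded uniformly in $x$.
\end{proposition}

\begin{proposition}\label{lin}
Given $\psi_j\in\mathbb L$ and a bounded Lipschitz function $e_T$, there is $e\in\mathbb W$ such that $e(T,\cdot)=e_T$ and
\[
e_t+\max_{j\in\J^*(t,x)}(\cL_je+\psi_j)=0\quad\text{a.e.}
\]
\end{proposition}

Let $\mathcal C^*(x)$ be the set of weak solutions of
\[
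dX_s=b_{j_s}(s,X_s)ds+\sqrt{2c_{j_s}(s,X_s)}\,dW_s,\qquad X_0=x,
\]
where $j_s$ is progressively measurable and $j_s\in\J^*(s,X_s)$ a.e. By It\^o's formula, these are exactly the optimal controls for \eqref{HJB}. Every Borel selection from $\J^*$ produces one \cite[Section 2.6]{K80}.

Finally, define the Talay--Tubaro density of regime $j$ by
\begin{equation}\label{TT}
\cT_j=\tfrac12v_{tt}+\cL_jv_t+\tfrac12\E[d_j^2]\,v_{xx}+\tfrac12\E[d_j\eta_j^2]\,v_{xxx}+\tfrac1{24}\E[\eta_j^4]\,v_{xxxx}.
\end{equation}
The last two derivatives are Taylor coefficients of $\min_j\Phi_j$. Thus $\cT_j\in\mathbb L$.

\subsection{Discrete approximation scheme}

Write $\eps=\sqrt\Delta$, which we may assume to be small. For a function $U$ on $Q_T$, define at $(t_n,x)$
\[
D_jU=\E\,U(t_{n+1},x+\eps\eta_j+\Delta d_j)-U(t_n,x),\qquad \rho_j[U]=\Delta^{-1}D_jU+f_j,
\]
and $\rho[U]=\max_j\rho_j[U]$. The scheme is $\rho[\hat v_\Delta]=0$, and $\rho_j[v+\Delta Z]=\rho_j[v]+D_jZ$. For $r(t_n,x)\ge0$, put
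\[
r^\sharp(t,z)=\sup_{|x-z|<\eps}r(t_n,x),\qquad t_n\le t<t_{n+1}.
\]
By a \emph{chain} we mean a process $X_{k+1}=X_k+\eps\eta_j+\Delta d_j$ with fresh noise at each step, where $j$ is a Borel function of $(k,X_k)$.

The following lemma is a discrete Krylov estimate; see \cite{KT} for an estimate of this type on meshes. In one dimension it has a short direct proof.

\begin{lemma}\label{comp}
Let $U$ be continuous with at most linear growth. For either choice of sign,
\[
\pm(\hat v_\Delta-U)(t_n,x)\le\sup\E\big|g(X_N)-U(T,X_N)\big|+C\big\|((\pm\rho[U])^+)^\sharp\big\|_x ,
\]
where the supremum is over chains with $X_n=x$. One may replace $\rho[U]$ by zero at points that no such chain visits.
\end{lemma}

\begin{proof}
Put $u=\pm(\hat v_\Delta-U)$ and $r=(\pm\rho[U])^+$. Then
\[
u(t_k,x)\le\max_j\E\,u(t_{k+1},x+\eps\eta_j+\Delta d_j)+\Delta r(t_k,x).
\]
After iterating this inequality, it remains to prove that every chain satisfies
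\begin{equation}\label{occ}
\E\sum_k\Delta\,r(t_k,X_k)\le C\|r^\sharp\|_x .
\end{equation}

Choose $\theta\in(0,1)$ with $3\theta\le\inf\E|\eta_j|$. Divide $\R$ into intervals $I$ of length $\theta\eps$, and set $p_{k,I}=P(X_k\in I)$. Let $X'$ be an independent copy of $X$. By Jensen's inequality, the conditional mean increment of $|X_k-X_k'|$ is at least $-C\Delta$. If $|X_k-X'_k|\le\theta\eps$, it is at least
\[
\eps\inf\E|\eta_j|-2\theta\eps-C\Delta\ge\theta\eps-C\Delta .
\]
Since $\E|X_N-X_N'|\le C$, we obtain $\eps\sum_{k,I}p_{k,I}^2\le C$. Hence the left side of \eqref{occ} is at most
\[
\Big(\eps\sum_{k,I}p_{k,I}^2\Big)^{1/2}\Big(\eps^3\sum_{k,I}\sup_Ir(t_k,\cdot)^2\Big)^{1/2}\le C\|r^\sharp\|_{L^2(Q_T)} .
\]
Apply this bound to the restriction of $r$ to $[x+l,x+l+1)$, $l\in\mathbb Z$, starting from the first visit to that interval. By Doob's inequality, the probability of a visit is at most $C/(1+l^2)$. Summing over $l$ and using the Cauchy--Schwarz inequality gives \eqref{occ}.
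\end{proof}

The \emph{cell} at $(t_n,x)$ is the rectangle of Lemma \ref{sob}(i) with $R_0=3r_0+2$. Each argument below uses a finite list of functions $\phi\in\mathbb W$, which includes $v_t$ and the $\Phi_j$. Put $\Psi=1+\sum_\phi(\phi_t^2+\phi_x^2+\phi_{xx}^2)$, and let $M(t_n,x)^2$ be the average of $\Psi$ over the cell.

Extend $\Psi$ by zero outside $Q_T$. Then $(M^\sharp)^2$ is at most a constant times the average of $\Psi$ over a centered rectangle with sides $2\Delta$ and $2(R_0+1)\eps$. These averages converge to $\Psi$ in the weighted space $L^1$. Therefore $\|M^\sharp\|_x\le C\|\sqrt\Psi\|_x$. Moreover, the generalized dominated convergence theorem shows that, for functions $r$ depending on $\Delta$,
\begin{equation}\label{dct}
0\le r\le CM\ \text{ and }\ r^\sharp\to0\text{ a.e.}\quad\Longrightarrow\quad\|r^\sharp\|_x\to0 .
\end{equation}

\begin{lemma}\label{step}
Let $w(r)=v_{xx}(t_n,x+\eps r)$.
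\begin{description}
\item[(i)] At every $(t_n,x)$ we have $D_j\phi=O(\Delta M)$ for each $\phi$ in the list, and
\[
\rho_j[v]=c_j\Big(\int K_jw\,dr-\Phi_j\Big)+O(\Delta M).
\]
\item[(ii)] For a.e. $(\bar t,\bar x)$, uniformly for $t_n\le\bar t<t_{n+1}$ and $|x-\bar x|<\eps$,
\[
\rho_j[v]=c_j(v_{xx}-\Phi_j)(t_n,x)+\Delta\cT_j(\bar t,\bar x)+o(\Delta).
\]
Likewise, $D_jZ=\Delta(\partial_t+\cL_j)Z(\bar t,\bar x)+o(\Delta)$ if $(\bar t,\bar x)$ is a Taylor point of $Z$.
\end{description}
\end{lemma}

\begin{proof}
For $D_j\phi$, replace $\phi$ by the affine function of Lemma \ref{sob}(i) and use $\E\eta_j=0$. For $D_jZ$, replace $Z$ by its Taylor polynomial.

Now expand $v(t_n,x+\eps\eta_j+\Delta d_j)$ in powers of $\Delta d_j$. Using \eqref{K}, the identity $\E[d_j\eta_j]=0$ and the Lipschitz continuity of $v_{xx}$, we find
\begin{align*}
\rho_j[v]={}&c_j\Big(\int K_jw\,dr-\Phi_j\Big)
+\frac1\Delta\int_{t_n}^{t_{n+1}}\E\big[v_t(s,x+\eps\eta_j+\Delta d_j)-v_t(t_n,x)\big]ds\\
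&+\eps\,\E\Big[d_j\int_0^{\eta_j}(w(r)-w(0))dr\Big]+\frac\Delta2\E[d_j^2]\,w(0)+O(\eps^3).
\end{align*}
The second term is $O(\Delta M)$ by Lemma \ref{sob}(i), and the later terms are $O(\Delta)$. This proves (i). For (ii), insert the expansions of $v_t$ and $v_{xx}$ at a common Taylor point, and note that $\frac12c_j\int r^2K_j\,dr=\frac1{24}\E\eta_j^4$.
\end{proof}

\subsection{The switching layer}

Where two regimes exchange optimality, $v_{xx}$ has a concave corner. By Lemma \ref{step}(i), the residual $\rho[v]$ is then of order $\eps$ rather than $\Delta$. We will cancel it by a corrector whose rescaled second derivative is a function $\vartheta$. The condition on $\vartheta$ turns out to be $\cN[\vartheta]=0$, where
\[
\cN[\vartheta]=\min\big\{K_1*(s^+-\vartheta),\ K_2*(s^--\vartheta)\big\}
\]
and $s^\pm$ denotes the function $s\mapsto\max(\pm s,0)$. Compactly supported sub- and supersolutions of nearly equal mass will be enough.

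\begin{proposition}\label{layer}
Let $\xi_1,\xi_2$ be bounded, symmetric and non-arithmetic, and let $(\sigma_1,\sigma_2)$ range over a compact subset of $(0,\infty)^2$. Let $K_i$ be the kernel of $\eta_i=\sigma_i\xi_i$, and let $\kappa$ be given by \eqref{kappa}. For each $\delta>0$ there are functions $\vartheta^\pm$, smooth in $(\sigma_1,\sigma_2,s)$ and supported in a fixed interval $|s|\le R$, such that
\[
\int\vartheta^\pm ds=2(\kappa\mp\delta),\qquad\int s\,\vartheta^\pm ds=0,\qquad \cN[\vartheta^-]\le0\le\cN[\vartheta^+].
\]
\end{proposition}

\begin{proof}
Step 1. The mass. Take $J_i,\mathcal R_i$ from Lemma \ref{WH}. Let $\mu=\check J_1*J_2$, and let $s_0$ be its mean. Since $K_i=J_i*\check J_i$, the variance of $J_i$ is half that of $K_i$. By \eqref{K}, the variance of $\mu$ is therefore $4\kappa$. The function
\[
\psi:=\mu*s^+-(s-s_0)^+=\mu*s^--(s-s_0)^-
\]
has compact support, and its integral is half the variance of $\mu$, namely $2\kappa$.

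Let $\varphi$ be an even Schwartz probability density whose Fourier transform has compact support. Put $\varphi_\lambda(s)=\lambda\varphi(\lambda s)$ for $\lambda\ge1$. The function $\hat\mu$ is smooth and has no zero, so
\[
\hat\vartheta=\hat\varphi_\lambda\hat\psi/\hat\mu
\]
defines a real Schwartz function $\vartheta$ with integral $2\kappa$. It depends smoothly on $(\sigma_1,\sigma_2)$, because $J_i$ depends on $\sigma_i$ by dilation and $\hat\psi(k)=(e^{iks_0}-\hat\mu(k))/k^2$. By construction,
\begin{equation}\label{mu}
\mu*(\varphi_\lambda*s^\pm-\vartheta)=\varphi_\lambda*(s-s_0)^\pm .
\end{equation}

Step 2. The approximate Bellman equation. Put
\[
u_1(s)=(J_1*\mathcal R_2)(s-s_0),\qquad u_2(s)=(J_2*\mathcal R_1)(s_0-s).
\]
The bounds in Lemma \ref{WH} give
\begin{equation}\label{pos}
0\le u_1\le C(s-s_0)^+,\qquad 0\le u_2\le C(s-s_0)^- .
\end{equation}
We claim that
\begin{equation}\label{id}
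K_1*(\varphi_\lambda*s^+-\vartheta)=\varphi_\lambda*u_1,\qquad
K_2*(\varphi_\lambda*s^--\vartheta)=\varphi_\lambda*u_2 .
\end{equation}
Convolve both sides of the first identity with $J_2$. Since $J_2*K_1=J_1*\mu$ and $J_2*\mathcal R_2=s^+$, both become $J_1*\varphi_\lambda*(s-s_0)^+$, by \eqref{mu}. Convolution with $J_2$ is injective on tempered distributions, because $\hat J_2$ is smooth and has no zero. This proves the first identity. The second follows in the same way on convolving with $\check J_1$ and using $\check J_1*K_2=\check J_2*\mu$.

The function $\pi_\lambda:=\varphi_\lambda*s^+-s^+=\varphi_\lambda*s^--s^-$ equals $\lambda^{-1}\pi_1(\lambda s)$, and $\pi_1$ decreases rapidly. By \eqref{pos},
\[
0\le\min(\varphi_\lambda*u_1,\varphi_\lambda*u_2)\le C\pi_\lambda(s-s_0).
\]
Replacing $\varphi_\lambda*s^\pm$ by $s^\pm$ in \eqref{id} changes the left sides by $K_i*\pi_\lambda$. Hence
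\[
|\cN[\vartheta](s)|\le C\lambda^{-1}(1+|s|)^{-2},
\]
with $C$ independent of $\lambda$.

Step 3. Exact inequalities. Let $\chi\ge0$ be an even smooth cutoff, supported in $[-1,1]$ and equal to $1$ near $0$. Let $r_0$ bound $|\eta_1|$ and $|\eta_2|$. For $S\ge1+r_0$, put
\[
\tilde\vartheta(s)=\vartheta(s)\chi(s/S)+S^{-2}\big(k_0\chi(s/S)+k_1\chi'(s/S)\big),
\]
where $k_0,k_1$ are chosen so that $\int\tilde\vartheta\,ds=2\kappa$ and $\int s\tilde\vartheta\,ds=0$. These two numbers stay bounded as $S\to\infty$, so $|\tilde\vartheta-\vartheta|\le C_\lambda S^{-2}$. For $|s|>2S$ we have $\cN[\tilde\vartheta]=\min(s^+,s^-)=0$. Therefore $|\cN[\tilde\vartheta](s)|\le m(|s|)$, where
\[
m(r)=\big(C\lambda^{-1}(1+r)^{-2}+C_\lambda S^{-2}\big)1_{\{r\le2S\}} .
\]
Choose $\lambda$, and then $S$, so large that $\int m((|s|-r_0)^+)ds<2\delta$. Take an even $\beta\in C_c^\infty(\R)$ with $\beta(s)\ge m((|s|-r_0)^+)$ and $\int\beta\,ds=2\delta$. Since $m$ is nonincreasing, $K_i*\beta\ge|\cN[\tilde\vartheta]|$ for $i=1,2$. The functions $\vartheta^\pm=\tilde\vartheta\mp\beta$ have all the stated properties.
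\end{proof}

The means of $J_1$ and $J_2$ depend on the whole increment laws. They enter the proof only through the position $s_0$ of the threshold, which is why the mass $2\kappa$ is explicit.

\section{Error expansion of the discrete approximation scheme}

Two more assumptions are needed for the exact coefficient.
\begin{description}
\item[(H4)] Every $\xi\in\Theta$ is non-arithmetic.
\item[(H5)] There is $\delta_0>0$ such that, at each point of $Q_T$, at most two regimes satisfy $\Phi_j\le v_{xx}+\delta_0$.
\end{description}

Assumption (H5) is automatic when there are two regimes. This covers uncontrolled equations driven by $G$-Brownian motion with $|\Theta|=2$, and classical problems with two actions and $|\Theta|=1$. It also holds if $b=h=0$, the functions $\sigma,f$ depend only on $a$, and no three of the lines $r\mapsto c_jr+f_j$ meet on their upper envelope. Indeed, each $\Phi_j-v_{xx}$ is then a continuous function of the bounded quantity $v_{xx}$.

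For each pair $p=\{i,k\}$ of distinct regimes, fix an order and put
\[
y_p=\Phi_i-\Phi_k,\qquad \kappa_p=\kappa(\eta_i,\eta_k),\qquad \Gamma_p=\{(t,x):p\subset\J^*(t,x)\}.
\]
For a control in $\mathcal C^*(x)$, the process $Y_s=y_p(s,X_s)$ is a continuous semimartingale by Lemma \ref{sob}(iii). Let $\Lambda^p$ be its symmetric local time at zero, so that $d|Y|=\sgn(Y)dY+d\Lambda^p$ with $\sgn0=0$.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H3)}.
\begin{description}
\item[(i)] For all $n$ and $x$, $\;|\hat v_\Delta(t_n,x)-v(t_n,x)|\le C\Delta$.
\item[(ii)] If \emph{(H4)} and \emph{(H5)} also hold, then for every $x\in\R$,
\[
\hat v_\Delta(0,x)=v(0,x)+\Delta\,\mathcal E(x)+o(\Delta),
\]
where
\[
\mathcal E(x)=\max_{\mathcal C^*(x)}\E\Big[\int_0^T\cT_{j_s}(s,X_s)ds-\sum_p\int_0^T(\kappa_p1_{\Gamma_p})(s,X_s)\,d\Lambda^p_s\Big].
\]
\end{description}
\end{theorem}

\begin{proof}
(i) Fix a cell. Approximate each $\Phi_j$ by an affine function as in Lemma \ref{sob}(i), and let $V$ be the minimum of these functions. Then $V$ is concave, and $v_{xx}(s,x+\eps r)=V(r)+O(\Delta M)$ on the cell. With $m=-V''([-r_0,r_0])\ge0$, we have
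\[
0\le V(0)-\int K_jV\,dr\le r_0m .
\]
The first inequality, Lemma \ref{step}(i) and \eqref{Phi} give $\rho[v]\le C\Delta M$.

For the other direction, put $Z(t,x)=\int_{-2r_0}^{2r_0}v_{xx}(t,x+\eps r)dr$. This function is bounded and Lipschitz in $x$. The second derivative of $s\mapsto\int_{-2r_0}^{2r_0}V(s+r)dr$ is at most $-m$ on $(-r_0,r_0)$. By \eqref{K}, $D_jZ\le-c_jm+C\Delta M$. Thus
\[
\rho_j[v-r_0\Delta Z]\ge c_j(v_{xx}-\Phi_j)-C\Delta M,
\]
and so $\rho[v-r_0\Delta Z]\ge-C\Delta M$. Lemma \ref{comp}, applied to $v$ and to $v-r_0\Delta Z$, proves (i).

\smallskip
(ii) Step 1. The limit. By uniform continuity, for each $p=\{i,k\}$ there is a smooth function $\zeta_p$, bounded with all its derivatives, such that
\[
\zeta_p=1\ \text{ where }\Phi_i\vee\Phi_k\le v_{xx}+\delta_0/2,\qquad
\zeta_p=0\ \text{ where }\Phi_i\vee\Phi_k\ge v_{xx}+\delta_0 .
\]
By (H5), $\zeta_p=1_{\Gamma_p}$ on $\{y_p=0\}$. For $|\delta|\le1$, Proposition \ref{lin} provides $e^\delta\in\mathbb W$ such that
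\[
Z^\delta:=e^\delta+\sum_p\zeta_p(\kappa_p-\delta)|y_p|
\]
satisfies
\begin{equation}\label{Z}
\max_{j\in\J^*}\big[(\partial_t+\cL_j)Z^\delta+\cT_j\big]=0\ \text{ a.e.},\qquad Z^\delta(T,\cdot)=0 .
\end{equation}
For any control in $\mathcal C^*(x)$, Lemma \ref{sob}(iii) and Tanaka's formula give
\[
0=Z^\delta(0,x)+\E\int_0^T(\partial_t+\cL_{j_s})Z^\delta\,ds+\sum_p\E\int_0^T(\kappa_p-\delta)1_{\Gamma_p}\,d\Lambda^p_s .
\]
By \eqref{Z}, the first integrand is at most $-\cT_{j_s}$. Equality holds for a Borel feedback attaining the maximum in \eqref{Z}. So $Z^\delta(0,x)$ equals the maximum in the statement with $\kappa_p$ replaced by $\kappa_p-\delta$, and this maximum is attained. Tanaka's formula and Lemma \ref{sob}(iii) also give $\E\Lambda_T^p\le C$. Hence
\begin{equation}\label{delta}
|Z^\delta(0,x)-\mathcal E(x)|\le C|\delta| ,
\end{equation}
with $C$ independent of $\delta$.

Step 2. One-sided bounds on the residual. Fix $\delta\in(0,1]$. Constants may now depend on $\delta$, and we add $e^{\pm\delta}$ to the list defining $M$. Let $\vartheta_p^\pm(t,x;\cdot)$ be given by Proposition \ref{layer} for the two increments of $p$ at $(t,x)$. Define
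\[
\Xi_p^\pm(t,x;y,z)=\frac{\zeta_p(t,x)}2\int\big|y-r|z|\big|\,\vartheta_p^\pm(t,x;r)\,dr .
\]
This function and its derivatives in $(t,x)$ are Lipschitz in $(y,z)$ and vanish at $y=z=0$. The two moment conditions on $\vartheta_p^\pm$ imply
\begin{equation}\label{Xi}
\big|\Xi_p^\pm-\zeta_p(\kappa_p\mp\delta)|y|\big|\le C|z|\,1_{\{|y|<R|z|\}} .
\end{equation}
Put $z_p(t,x)=y_p(t,x+\eps)-y_p(t,x)$, which is $O(\eps)$, and
\[
U^\pm=v+\Delta\Big(e^{\pm\delta}+\sum_p\Xi_p^\pm(t,x;y_p,z_p)\Big).
\]
By \eqref{Xi}, $U^\pm=v+\Delta Z^{\pm\delta}+O(\eps^3)$ uniformly. We claim that
\begin{equation}\label{dom}
\pm\rho[U^\pm]\le C\Delta M\quad\text{at every }(t_n,x).
\end{equation}

For a given $p$, write $y=y_p(t_n,x)$ and $z=z_p(t_n,x)$. By Lemma \ref{sob}(i), at the point $(t_{n+1},x+\eps\eta_j+\Delta d_j)$ we have
\[
y_p=y+z\eta_j+O(\Delta M),\qquad z_p=z+O(\Delta M).
\]
Expand $\Xi=\Xi_p^\pm$ in its arguments $(t,x)$. The only correction that is not visibly $O(\Delta)$ is $\eps\,\E[\eta_j\,\partial_x\Xi(t_n,x;y+z\eta_j,z)]$. Since $\E\eta_j=0$, it is $O(\eps|z|)=O(\Delta)$. So the contribution of $p$ to $\rho_j[U^\pm]$ is
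\begin{equation}\label{inc}
\E\,\Xi(t_n,x;y+z\eta_j,z)-\Xi(t_n,x;y,z)+O(\Delta M).
\end{equation}

Call $j$ \emph{active} if $\Phi_j\le v_{xx}+\delta_0/2$ at $(t_n,x)$. For an inactive regime, Lemma \ref{step}(i) and \eqref{inc} give
\[
\rho_j[U^\pm]\le-c_j\delta_0/2+C\eps+C\Delta M\le C\Delta M .
\]
On the whole cell, $v_{xx}$ is the minimum of the active $\Phi_j$. By (H5), there are two cases.

Suppose that only one regime $i$ is active. Then $v_{xx}=\Phi_i$ on the cell, so $\rho_i[v]=O(\Delta M)$. If $\zeta_p(t_n,x)\ne0$, then $i\in p$ by (H5), and $|y|>\delta_0/2$. By \eqref{Xi}, $\Xi(t_n,x;\cdot,z)$ is then linear on the range of $y+z\eta_i$, so \eqref{inc} is $O(\Delta M)$. Thus $\rho_i[U^\pm]=O(\Delta M)$, and \eqref{dom} holds.

Suppose that two regimes are active. Label them $1,2$ so that $y_p=\Phi_1-\Phi_2$. At $(t_n,x)$ we have $\zeta_p=1$, and all other cutoffs vanish. On the cell,
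\[
v_{xx}=\Phi_1-y_p^+=\Phi_2-y_p^- .
\]
If $z\ne0$, then Lemma \ref{step}(i), \eqref{inc}, \eqref{K} and the symmetry of $\eta_1,\eta_2$ give
\begin{align*}
\rho_1[U^\pm]&=-c_1|z|\,\big(K_1*(s^+-\vartheta_p^\pm)\big)(y/|z|)+O(\Delta M),\\
\rho_2[U^\pm]&=-c_2|z|\,\big(K_2*(s^--\vartheta_p^\pm)\big)(y/|z|)+O(\Delta M).
\end{align*}
By Proposition \ref{layer}, both leading terms are nonpositive for $U^+$, and at least one is nonnegative for $U^-$. If $z=0$, the leading terms are $-c_1y^+$ and $-c_2y^-$, whose maximum is zero. This proves \eqref{dom}.

Step 3. The residual is $o(\Delta)$ almost everywhere. Almost every $(\bar t,\bar x)$ has the following properties: Lemma \ref{step}(ii) holds there, it is a Taylor point of $Z^{\pm\delta}$ and of all $y_p$, and each $y_p$ that vanishes there has zero Taylor polynomial. Fix such a point, and let $t_n\le\bar t<t_{n+1}$ and $|x-\bar x|<\eps$.

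If $y_p(\bar t,\bar x)\ne0$, the right side of \eqref{Xi}, evaluated at $(y_p,z_p)$, vanishes on the cell for small $\eps$. If $y_p(\bar t,\bar x)=0$, then $y_p$ and $z_p$ are $o(\Delta)$ on the cell. So $U^\pm=v+\Delta Z^{\pm\delta}+o(\Delta^2)$ on the cell, and
\[
\rho_j[U^\pm]=c_j(v_{xx}-\Phi_j)(t_n,x)+\Delta\big[\cT_j+(\partial_t+\cL_j)Z^{\pm\delta}\big](\bar t,\bar x)+o(\Delta).
\]
For $j\notin\J^*(\bar t,\bar x)$, the first term tends to a negative number. For $j\in\J^*(\bar t,\bar x)$, it is $o(\Delta)$, because the difference of any two $\Phi_k$ with $k\in\J^*(\bar t,\bar x)$ is $o(\Delta)$ on the cell. By \eqref{Z}, $\rho[U^\pm]=o(\Delta)$ for a.e. $(\bar t,\bar x)$.

Step 4. Conclusion. Steps 2 and 3 allow us to apply \eqref{dct} to $r=\Delta^{-1}(\pm\rho[U^\pm])^+$. Since $U^\pm(T,\cdot)=g+O(\eps^3)$, Lemma \ref{comp} yields
\[
Z^{-\delta}(0,x)+o(1)\le\frac{(\hat v_\Delta-v)(0,x)}{\Delta}\le Z^{\delta}(0,x)+o(1).
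\]
Let $\Delta\to0$, then let $\delta\to0$ and use \eqref{delta}.
\end{proof}

\begin{remark}
Under \emph{(H1)--(H5)}, Richardson extrapolation is valid: $2\hat v_{\Delta/2}(0,x)-\hat v_\Delta(0,x)=v(0,x)+o(\Delta)$. The sets $\Gamma_p$ may be singular and may have positive measure. Points where three regimes are optimal at once are excluded by \emph{(H5)}, and we prove no expansion in that case.
\end{remark}

\section{Examples}

In this section, $A$ is a singleton, $b=h=f=0$, $\sigma=1$ and $0<\us<\os$. Thus $v$ solves the $G$-heat equation $v_t+G(v_{xx})=0$. For $T=1$, the number $\hat v_\Delta(0,0)$ is the sublinear expectation of $g(S_N/\sqrt N)$, where $S_N$ is a sum of $N$ variables that are i.i.d. in Peng's sense with distribution $\phi\mapsto\max_{\xi\in\Theta}\E\phi(\xi)$. So for any two bounded symmetric non-arithmetic laws, and $g$ as in (H2), Theorem \ref{main}(ii) gives the $1/N$ Edgeworth term in Peng's central limit theorem.

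\subsection{Gauss--Hermite schemes}

Here $\Theta=\{\us\xi,\os\xi\}$, where $\xi$ has the law of the $L$-point Gaussian quadrature rule for $N(0,1)$.

\begin{corollary}\label{cor}
Let $L\ge4$ and let $g$ satisfy \emph{(H2)}. Then \eqref{GH} holds for every $x$, with the minimum taken over $\mathcal C^*(x)$. The limit does not depend on $L$. It is zero if $g$ is convex or concave, and strictly positive otherwise.
\end{corollary}

\begin{proof}
Assumption (H5) is automatic, so we check (H4). The positive nodes $x_1,\dots,x_n$, where $n=\lfloor L/2\rfloor\ge2$, are zeros of the monic Hermite polynomial, which has integer coefficients. They satisfy $\sum x_i^2=L(L-1)/2$ and $\prod x_i^2=l!!$, where $l\ge3$ is the largest odd integer not exceeding $L$.

Suppose that all ratios $x_i/x_1$ are rational. Then the $x_i^2$ are rational algebraic integers, hence integers, and they have the same squarefree part. So no prime divides their product exactly once. But by Bertrand's postulate, the largest prime not exceeding $l$ divides $l!!$ exactly once. This contradiction proves (H4).

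On $\{j\in\J^*\}$ we have $v_t+c_jv_{xx}=0$ and $v_{xx}=\Phi_j=-v_t/c_j$. Hence, a.e. on this set,
\begin{equation}\label{mart}
v_{tt}+c_jv_{txx}=0,\qquad v_{xxxx}=-v_{txx}/c_j .
\end{equation}
Since $\E\eta_j^4=12c_j^2$, formula \eqref{TT} gives $\cT_j=(-\frac12+1-\frac12)c_jv_{txx}=0$ there. Moreover,
\[
\kappa_p=\frac{\us^2+\os^2}{16},\qquad |y_p|=2(\us^{-2}-\os^{-2})\,|v_t| .
\]
By \eqref{mart}, $Y_s=-v_t(s,X_s)$ is a bounded martingale under every control in $\mathcal C^*(x)$, with $Y_T=G(g''(X_T))$. Tanaka's formula gives
\[
\E\Lambda_T^p=2(\us^{-2}-\os^{-2})\big(\E|Y_T|-|\E Y_T|\big),
\]
and Theorem \ref{main}(ii) becomes \eqref{GH}.

If $g''$ has one sign, the last bracket vanishes. Otherwise $Y_T$ takes both signs with positive probability, provided that $X_T$ has full support. To check this, fix $x'\in\R$. By Girsanov's theorem, $X_s-x-s(x'-x)/T$ is a martingale under an equivalent measure. Its quadratic variation is at most $\os^2T$, so by a time change it stays in any given neighborhood of zero with positive probability. Thus the bracket is positive for each control. Since the minimum is attained, it is positive too.
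\end{proof}

\subsection{The trinomial scheme}

Let $\os\le1$, and let $\Theta$ consist of the two symmetric laws on $\{-1,0,1\}$ with variances $\us^2$ and $\os^2$. Theorem \ref{main}(i) gives order $1$ for every $g$ satisfying (H2). We now show that (H4) cannot be dropped from part (ii).

We use the first test problem of \cite{Jiang}, whose solution is due to Song \cite{Song15}. Put $\varrho=(\us+\os)/2$. Let $g$ be the even $2\pi$-periodic solution of $G(g'')=-\frac12\varrho^2g$ with $g(0)=\us/\varrho$. Then $v=e^{-\varrho^2(T-t)/2}g$. The zeros of $g$ are simple and form the set
\[
\mathcal Z=\pm\frac{\pi\us}{2\varrho}+2\pi\mathbb Z .
\]
The optimal process starting at $0$ has volatility $\us$ where $g>0$ and $\os$ where $g<0$, so it is unique in law. There is only one pair $p$, which we drop from the notation. Put
\[
m_\gamma=\E\int_0^T1_{\{X_s=\gamma\}}d\Lambda_s,\qquad
\Pi(u)=\frac1{12}\sum_{\gamma\in\mathcal Z}m_\gamma\big(\{\gamma u\}^3+(1-\{\gamma u\})^3\big),
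\]
where $\{\gamma u\}$ is the fractional part of $\gamma u$. As in the proof of Corollary \ref{cor}, $0<\sum_\gamma m_\gamma=\E\Lambda_T<\infty$.

\begin{proposition}\label{tri}
In this example,
\begin{equation}\label{osc}
\frac{(\hat v_\Delta-v)(0,0)}{\Delta}=\E\int_0^T\cT_{j_s}(s,X_s)ds-\Pi(\Delta^{-1/2})+o(1).
\end{equation}
The upper and lower limits of the left side as $N\to\infty$ differ by at least $\E\Lambda_T/24>0$.
\end{proposition}

\begin{proof}
It suffices to prove \eqref{osc} along subsequences on which each $\tau_\gamma=\{\gamma/\eps\}$ converges. Let $\kappa_\gamma$ be the limit of $\frac1{12}(\tau_\gamma^3+(1-\tau_\gamma)^3)$.

Chains starting at $0$ stay in $\eps\mathbb Z$. The lattice points adjacent to $\gamma$ are $\gamma_-=\gamma-\tau_\gamma\eps$ and $\gamma_+=\gamma_-+\eps$. Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $0$, and put
\[
H_\eps(t,x)=\frac1{12}\sum_\gamma\chi(x-\gamma)|y_x(t,\gamma)|\Big[(1-\tau_\gamma)^3|x-\gamma_-|+\tau_\gamma^3|x-\gamma_+|\Big].
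\]
These functions converge to $\tilde\kappa(x)|y|$, where $\tilde\kappa$ is smooth, bounded with all its derivatives, and satisfies $\tilde\kappa(\gamma)=\kappa_\gamma$. To be precise, since $g$ is only piecewise smooth, the limit is
\[
H=\sum_\gamma\kappa_\gamma\chi(x-\gamma)|y_x(t,\gamma)||x-\gamma|,
\]
and it agrees with $\tilde\kappa|y|$, for $\tilde\kappa=\sum_\gamma\kappa_\gamma\chi(\cdot-\gamma)$, up to an element of $\mathbb W$. Indeed, $y$ is a constant multiple of $v$ and its zeros are simple, so
\begin{equation}\label{C11}
|y(t,x)|-|y_x(t,\gamma)||x-\gamma|\quad\text{has a Lipschitz $x$-derivative near }\gamma .
\end{equation}
The convergence $H_\eps\to H$ is bounded and locally uniform, and it holds with all derivatives locally outside $\mathcal Z$.

Step 1 of the proof of Theorem \ref{main}(ii), with $\tilde\kappa$ in place of $\zeta_p(\kappa_p-\delta)$, therefore gives $e\in\mathbb W$ such that $Z=e+H$ satisfies \eqref{Z} and
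\[
Z(0,0)=\E\int_0^T\cT_{j_s}ds-\sum_\gamma\kappa_\gamma m_\gamma .
\]

Set $U=v+\Delta(e+H_\eps)$. Since $v_{xx}=\frac12(\Phi_1+\Phi_2)-\frac12|y|$, it follows from \eqref{C11} that $v+\frac1{12}|y_x(t,\gamma)||x-\gamma|^3$ has a bounded fourth weak $x$-derivative near $\gamma$. On the lattice, the second difference quotient of $|x-\gamma|^3$ exceeds its second derivative by $2\eps(1-\tau_\gamma)^3$ at $\gamma_-$, by $2\eps\tau_\gamma^3$ at $\gamma_+$, and by zero elsewhere. The second difference quotient of $\Delta|x-\gamma_\pm|$ is $2\eps$ at $\gamma_\pm$ and zero elsewhere. So the terms of order $\eps$ cancel, and $\rho[U]=O(\Delta M)$ on $\eps\mathbb Z$.

Outside $\mathcal Z$, Lemma \ref{step}(ii) and \eqref{Z} give $\rho[U]=o(\Delta)$ a.e., as in Step 3. By tightness, $\E|g(X_N)-U(T,X_N)|=o(\Delta)$ uniformly over chains. Now \eqref{dct} and Lemma \ref{comp} prove \eqref{osc}.

The function $\Pi$ is a uniformly convergent sum of continuous periodic functions, so it is uniformly continuous and almost periodic. Its upper limit at infinity is its maximum $\Pi(0)=\E\Lambda_T/12$. Since $0\notin\mathcal Z$, its mean value is $\E\Lambda_T/24$, which bounds its lower limit from above. The gaps between the numbers $\sqrt{N/T}$ tend to zero, so $\Pi$ has the same upper and lower limits along this sequence.
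\end{proof}

\begin{remark}
The following approximate values are not used in any proof. For the parameters $T=1$, $\us=0.1$, $\os=1$ of \cite{Jiang}, the first term in \eqref{osc} is about $0.058$, and $\Pi$ lies between about $0.0003$ and $0.0011$. The trinomial error reported there for $N=256$ is $0.057/N$. The constant in \eqref{GH} is about $8\times10^{-4}$, far below the reported Gauss--Hermite error of $0.043/N$. Our results concern the recursion \eqref{scheme} itself and do not include any error from spatial interpolation in an implementation.
\end{remark}

\section{Appendix}

Both proofs use one energy inequality. For $\lambda\ge0$, let $\|\cdot\|$ be the $L^2(Q_T)$ norm with weight $e^{\lambda t}\omega(x)$, where $\omega=(1+x^2)^{-1}$. Suppose that $\phi_t+c\phi_{xx}=\psi$, with $c$ bounded and positive. Multiply by $\phi_{xx}e^{\lambda t}\omega$ and integrate by parts. Since $|\omega'|\le\omega$,
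\begin{equation}\label{en}
\frac\lambda2\|\phi_x\|^2+\|\sqrt c\,\phi_{xx}\|^2\le\frac{e^{\lambda T}}2\int\phi_x(T,x)^2\omega\,dx+\|\psi\|\|\phi_{xx}\|+\|\psi-c\phi_{xx}\|\|\phi_x\| .
\end{equation}

\begin{proof}[Proof of Proposition \ref{reg}]
For $0<\nu\le1$, let $g^\nu$ be the mollification of $g$ at scale $\nu$, and consider
\[
u_t+\nu\log\sum_j\exp\big((\cL_ju+f_j)/\nu\big)=0,\qquad u(T,\cdot)=g^\nu .
\]
This is a Bellman equation whose controls are mixtures of regimes, with a bounded entropy reward. By the Evans--Krylov theory \cite[Section 6.4]{K87}, it has a solution with $u-g^1$ bounded in $C^{1+\alpha/2,2+\alpha}(Q_T)$ uniformly in $\nu$, for some $\alpha>0$. By Schauder estimates, $u$ is smooth with bounded derivatives for each fixed $\nu$. By comparison, $u\to v$ uniformly. This gives the first assertion, and the boundedness and uniform continuity.

The function $q=u_t$ solves a linear equation $q_t+cq_{xx}+\beta q_x=\psi$. Here $c$, $1/c$, $\beta$, $\psi$, $q$ and $q_x(T,\cdot)$ are bounded uniformly in $\nu$. Following Kruzhkov \cite{Kru}, consider $q(t,x)-q(t,x')$ on the strip $0<x-x'<1$. The operator
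\[
\partial_t+c(t,x)\partial_x^2+c(t,x')\partial_{x'}^2+\beta(t,x)\partial_x+\beta(t,x')\partial_{x'}
\]
maps it to a function bounded by $2\|\psi\|_\infty$. If $k$ and then $k'$ are large, the same operator maps $k'(1-e^{-k(x-x')})$ to a function below $-2\|\psi\|_\infty$, and this barrier dominates $|q(t,x)-q(t,x')|$ on the parabolic boundary. The maximum principle gives $|q_x|\le kk'$.

Now \eqref{en}, with $\psi-\beta q_x$ in place of $\psi$, bounds $q$ in $\mathbb W$. The bound is uniform in $\nu$ and under translations of the weight. Letting $\nu\to0$ gives the claims for $v_t$. By \eqref{Phi}, $\Phi_j$ and $v_{xx}$ are Lipschitz in $x$. Hence $v_{tx}$ and $v_{xxx}$ are bounded, so $v_x$ and $\Phi_j$ belong to $\mathbb W$ with uniform bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lin}]
We use Campanato's method of near operators \cite{Cam}. Let $\underline c=\inf c_j>0$ and $\bar c=\sup c_j$. For $\psi\in\mathbb L$, let $\phi\in\mathbb W$ solve the heat equation $\phi_t+\bar c\phi_{xx}=\psi$ with $\phi(T,\cdot)=e_T$, and put
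\[
\mathcal S\psi=\bar c\phi_{xx}-\max_{j\in\J^*}(\cL_j\phi+\psi_j).
\]
A fixed point of $\mathcal S$ gives the required solution $e=\phi$.

Take two inputs with difference $\tilde\psi$, and let $\tilde\phi$ be the difference of the two solutions. It vanishes at time $T$. By \eqref{en} and Young's inequality, as $\lambda\to\infty$,
\[
\bar c\|\tilde\phi_{xx}\|\le(1+o(1))\|\tilde\psi\|,\qquad\|\tilde\phi_x\|\le o(1)\|\tilde\psi\| .
\]
The two outputs differ pointwise by at most $(\bar c-\underline c)|\tilde\phi_{xx}|+C|\tilde\phi_x|$. So $\mathcal S$ has Lipschitz constant at most $1-\underline c/\bar c+o(1)$, and it is a contraction for large $\lambda$.
\end{proof}

\end{document}
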